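# Sublinear Non-Interactive Proofs for Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating the support size or entropy of a distribution on $n$ elements, or the distance between two such distributions, takes $\Theta(n/\log n)$ samples. An untrusted prover can reduce this cost, but the known proof systems are either interactive or use proofs of at least linear length.

We show that neither is necessary. Total variation distance has a non-interactive (MA) proof whose length and sample complexity are both $n/2^{\Omega(\sqrt{\log n})}$. Entropy, and the distance to *any* label-invariant property, have MA proofs of complexity $n/2^{(\log n)^{\Omega(1)}}$. Soundness is unconditional. For support size with one-sided error we prove a matching lower bound, so its MA complexity is $n/2^{\Theta(\sqrt{\log n})}$. These results answer questions of Chiesa and Gur on trading proof length for samples without interaction.

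**Keywords:** distribution testing; proofs of proximity; Merlin–Arthur proofs; support size

## 1 Introduction

A distribution tester receives independent samples from an unknown distribution $\mathcal D$ over $[n]$, and must decide whether $\mathcal D$ has a property or is far from it. For several basic tasks, sampling saves very little. Valiant and Valiant [VV11a; VV11b] showed that estimating support size, entropy, or total variation distance requires $\Theta(n/\log n)$ samples, which is within a logarithmic factor of learning $\mathcal D$.

Chiesa and Gur [CG18] asked whether such tasks are cheaper to *verify*. In their basic model, an *MA distribution tester* receives an untrusted proof of $\mathsf p$ bits and draws $\mathsf s$ samples. Its *MA complexity* is $\mathsf p+\mathsf s$. They showed that a proof describing all of $\mathcal D$ reduces the number of samples to $O(\sqrt n)$. They also showed that $\mathsf p\cdot\mathsf s$ is at least the cost of testing without a proof, up to a constant factor.

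For the tasks above, this leaves open whether a non-interactive proof can lower the total cost at all. Chiesa and Gur gave a public-coin *interactive* protocol for support size of complexity $\tilde O(\sqrt n)$, and asked whether MA testers admit a tradeoff for this problem [CG18, Section 7]. They also raised the question of tradeoffs for problems without a promise, and of tradeoffs with $\mathsf p<\mathsf s$ [CG18, Section 3.2]. Later protocols [HR22; Her24; HR24] all use interaction. To our knowledge, no non-interactive proof with $\mathsf p+\mathsf s=o(n/\log n)$ was known for any of the three tasks.

In this work we construct such proofs. Throughout the introduction, accuracy parameters are arbitrarily small constants.

### 1.1 Sublinear proofs without interaction

Our first result is a tradeoff for the distance between two distributions, both accessed only through samples.

**Theorem 1.1** (informal; see Section 4). *For every $K\ge1$, the total variation distance between two distributions over $[n]$ can be verified using a proof of length $O(n/2^K+\log n)$ and $O(K)\cdot n^{1-\Omega(1/K)}$ samples. In particular, its MA complexity is at most $n/2^{\Omega(\sqrt{\log n})}$.*

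Thus a proof of $\delta n$ bits, for any constant $\delta>0$, already gives a polynomial saving in samples. The total cost can be made smaller than $n/\log^c n$ for every constant $c$.

A property is *label-invariant* if it is closed under permutations of the domain. A single protocol handles all such properties.

**Theorem 1.2** (informal; see Section 5). *The sorted probability vector of a distribution, its entropy, and its distance to any label-invariant property can be verified with MA complexity $n/2^{\Omega((\log n)^{1/10})}$.*

### 1.2 A tight bound for support size

The exponent $\sqrt{\log n}$ may look like an artifact of the construction. For support size it is the right one, at least for testers that never reject an honest proof.

**Theorem 1.3** (informal; see Sections 3 and 6). *With one-sided error, the MA complexity of testing whether the support has size at most $n/2$ is $n/2^{\Theta(\sqrt{\log n})}$. More generally, for $\log\log n\ll K\ll\log n/\log\log n$, the optimal sample complexity with proofs of length $n/2^K$ is $n^{1-\Theta(1/K)}$. The same holds for the gap support problem of [CG18].*

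The upper bound gives all three kinds of tradeoff asked for above. The lower bound separates MA testers almost quadratically from the interactive tester of [CG18], which also has one-sided error.

We note three limitations. The lower bound is not proved for two-sided error. We do not know whether the exponent $1/10$ in Theorem 1.2 can be raised to $1/2$. Finally, as in [CG18], we count only proof bits and samples, and our verifiers are not designed to be time-efficient.

### 1.3 Comparison with earlier proof systems

Table 1 lists the known costs for label-invariant properties.

| Model | Proof or communication | Samples |
|---|---|---|
| No prover [VV11a] | 0 | $\Theta(n/\log n)$ |
| Private-coin interaction [HR22] | $\tilde O(\sqrt n)$ | $\tilde O(\sqrt n)$ |
| Public-coin interaction [Her24] | $\tilde O(n^{2/3})$ | $\tilde O(n^{2/3})$ |
| Non-interactive [CG18] | $O(n\log n)$ | $O(\sqrt n)$ |
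| Non-interactive, this work | $n/2^{(\log n)^{\Omega(1)}}$ | $n/2^{(\log n)^{\Omega(1)}}$ |

Table 1: Verifying the distance to a label-invariant property.

Earlier results on short proofs for natural problems were largely negative. Proofs do not help in testing uniformity [CG18]. Jeronimo, Magrafta, Slote and Wu [JMSW24] showed that they do not reduce the total cost of estimating the support size of a *flat* distribution. Both problems are governed by the birthday bound. Our results show that the $n/\log n$ bound behaves differently.

### 1.4 Techniques

#### 1.4.1 Upper bounds

**Support size.** Choose a random $w$-uniform hypergraph on $[n]$, just dense enough that every set of size $\beta n$ spans $\Omega(n)$ edges. A fixed set of size $\alpha n<\beta n$ spans no edge with probability $\exp(-O(n(\alpha/\beta)^w))$. So $O(n(\alpha/\beta)^w+\log n)$ bits suffice to name a hypergraph, from a fixed list, that has no edge inside the support. If the support is large, about $n^{1-1/w}$ samples contain an edge. The two costs balance at $w\approx\sqrt{\log n}$. This is a rescaled form of the random depth-three circuits for approximate majority of Ajtai [Ajt83]; see also [Vio09].

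**Total variation distance.** Samples give unbiased estimates of a degree-$r$ polynomial $P$ in the probabilities of an element. However, the sum $\sum_iP_i$ over all elements can be dominated by heavy elements of negligible total mass. We show that a proof lets the verifier bound $\sum_iP_i^{1/r}$ instead, and this sum grows only linearly with the mass.

To do so, we give the edges heavy-tailed random weights, as in stable sketches [Ind06] and precision sampling [AKO11]. The number of edges with a large contribution is then proportional to $(\sum_iP_i^{1/r})^w$. The prover names a weighted hypergraph in which no edge has a large contribution. Two choices of $P$ bound the distance from above and from below. Theorem 1.2 follows by using lossless expanders to reduce each scale of probabilities to a distance computation.

#### 1.4.2 Lower bound

A one-sided tester with a short proof accepts every sample from a large down-closed family of supports. We show that for any such family, one can delete a small *fixed* set so that a sparse random subset of the remaining elements usually belongs to the family. This resembles the hypergraph container theorems [BMS15; ST15], but the forbidden sets may be arbitrarily large.

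We first adapt the minimal-fragment argument of Park and Pham [PP24], which builds on [ALWZ21]. It replaces the forbidden sets by sets that a typical member of the family is far from containing. We then measure how far a random set is from avoiding them using a quadratic program, in the spirit of Talagrand's convex distance [Tal95]. Applying the log-Sobolev inequality to the *minimizer* shows that either some element is worth deleting, or the value decays quickly with the sampling rate. This dichotomy is similar to the one in Friedgut's junta theorem [Fri98].

### 1.5 Organization

Section 2 contains preliminaries. Sections 3 to 5 give the protocols for support size, total variation distance, and label-invariant properties. Section 6 proves the lower bound and does not depend on the protocols.

## 2 Preliminaries

**Distributions.** We write $\Delta(\Omega)$ for the set of distributions over $\Omega$, and
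$$d_{\mathsf{TV}}(\mathcal D,\mathcal D')=\tfrac12\|\mathcal D-\mathcal D'\|_1=1-\sum_i\min(\mathcal D(i),\mathcal D'(i)).$$
The entropy $\mathrm H(\mathcal D)$ is measured in nats, and $\mathcal D^\downarrow$ is the probability vector in non-increasing order. We assume that $n$ is large in terms of all constants.

**MA testers.** An MA tester [CG18] accepts each yes-instance, given some proof, with probability at least $2/3$. It rejects each no-instance, given any proof, with probability at least $2/3$. It has *one-sided error* if the first probability is $1$. Testers are non-uniform.

An *MA protocol* for an estimation task either rejects or outputs a value. For every input, some proof leads to an accurate output with probability at least $2/3$, and no proof leads to an inaccurate output with probability more than $1/3$.

**Support size.** The property $\mathsf{SuppSize}_{\le n/2}$, for even $n$, consists of the distributions supported on at most $n/2$ elements. Its no-instances are at distance at least $\varepsilon$ from it. In $\mathsf{GapSupp}_{\alpha,\beta}$, all probabilities are promised to be multiples of $1/n$. The yes-instances have support size at most $\alpha n$, and the no-instances have support size at least $\beta n$.

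**Poisson sampling.** A *batch of rate $\lambda$* consists of $\mathrm{Poi}(\lambda)$ samples. The counts of the elements in it are independent $\mathrm{Poi}(\lambda\mathcal D(i))$ variables. Our testers accept if they would need more than 100 times their expected number of samples. This adds at most $1/100$ to the soundness error.

We use the bound $\Pr[\mathrm{Poi}(\lambda)\le\lambda/2]\le e^{-\lambda/8}$. For $N\sim\mathrm{Poi}(\lambda)$, the falling factorials $(N)_j$ satisfy
$$\mathbb E[(N)_j]=\lambda^j,\qquad \mathbb E[(N)_j(N)_k]=\sum_{a\ge0}\frac{(j)_a(k)_a}{a!}\lambda^{j+k-a}. \tag{1}$$

**Random subsets.** The set $S_\sigma$ contains each element of $S$ independently with probability $\sigma$, and $\mu_\sigma$ is the law of $[n]_\sigma$. A family of sets is *down-closed* if it is closed under taking subsets. For $F\ge0$, let $\mathrm{Ent}(F):=\mathbb E[F\ln F]-\mathbb E[F]\ln\mathbb E[F]$.

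**Fact 2.1** (log-Sobolev inequality [DS96]). *For $0<\sigma<1/2$, $Y\sim\mu_\sigma$, and every real function $f$,*
$$\mathrm{Ent}(f(Y)^2)\le c_\sigma\sum_{u\in[n]}\mathbb E\big[(f(Y\cup\{u\})-f(Y\setminus\{u\}))^2\big],\qquad c_\sigma:=\frac{\sigma(1-\sigma)}{1-2\sigma}\ln\frac{1-\sigma}{\sigma}.$$

Writing $a=(1-\sigma)/\sigma$, we have $c_\sigma=\sigma\big(\ln a+\frac{\ln a}{a-1}\big)\le\sigma\ln(e/\sigma)$.

## 3 A tradeoff for support size

We begin with the simplest protocol.

**Theorem 3.1.** *Fix $0<\alpha<\beta<1$ and $a>0$. For every integer $2\le w\le\frac12\ln n$, there is a one-sided MA tester with*
$$\mathsf p=O\big(n(\alpha/\beta)^w+\log n\big),\qquad \mathsf s=O\big(w\,n^{1-1/w}\big)$$
*that accepts distributions of support size at most $\alpha n$ and rejects distributions having at least $\beta n$ elements of mass at least $a/n$.*

Taking $a=1$ gives a tester for $\mathsf{GapSupp}_{\alpha,\beta}$. Taking $(\alpha,\beta,a)=(\frac12,\frac12+\frac\varepsilon4,\frac\varepsilon2)$ gives one for $\mathsf{SuppSize}_{\le n/2}$. Indeed, an $\varepsilon$-far distribution has mass at least $\varepsilon$ outside its $n/2$ heaviest elements. At least $\varepsilon/2$ of this mass lies on elements of mass between $\varepsilon/(2n)$ and $2/n$, so there are at least $\varepsilon n/4$ such elements.

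### 3.1 Two lemmas on random hypergraphs

Both lemmas are used again in Section 4. The first produces the list from which the prover chooses.

**Lemma 3.2.** *Let $g\ge2$ and $0\le h\le g$. Consider at most $e^g$ yes-cases, at most $e^g$ no-cases, and a random object $H$. Suppose that $H$ suits each yes-case with probability at least $e^{-h}/2$, and fails on each no-case with probability at most $e^{-4g}$. Then there is a list of $\lceil2(g+1)e^h\rceil$ values of $H$ such that every yes-case is suited by some entry, and no entry fails on any no-case.*

*Proof.* Draw the entries independently. Some yes-case is left unsuited with probability at most $e^ge^{-(g+1)}<1/2$. Some entry fails on some no-case with probability at most $3(g+1)e^{h}e^ge^{-4g}<1/2$. □

The second lemma says that, except with exponentially small probability over the choice of a hypergraph, a sparse sample detects its edges.

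**Lemma 3.3.** *Let $M\ge n$ and $q\in\Delta([n])$. For $i\in\mathrm{supp}(q)$ and $j\in[w]$, let $Y_{i,j}\ge0$ be independent random variables of mean $1$ and variance $v_i$, where*
$$(1+v_i)^w\le n/1000\qquad\text{and}\qquad w\,q(i)\,v_i\le1/1000.$$
*For a tuple $e$, let $Y_e:=\prod_{j}Y_{e_j,j}$. Let $E$ be a multiset of $\mathrm{Poi}(M')$ independent draws from $q^w$, where $M'\ge M$. Then, except with probability $e^{-M/16}$ over $E$,*
$$\Pr_Y\Big[\sum_{e\in E}Y_e\ge M/8\Big]\ge0.95 .$$

*Proof.* We have $\mathrm{Cov}(Y_e,Y_{e'})=\prod_{j:e_j=e'_j}(1+v_{e_j})-1\ge0$. For fixed $e$ and $e'\sim q^w$, the expectation of this covariance is $\prod_j(1+q(e_j)v_{e_j})-1\le\kappa:=0.002$.

Reveal the tuples of $E$ in order. Keep a tuple if the sum of its covariances with the $k$ tuples already kept is at most $2\kappa k$. By Markov's inequality, each tuple is kept with conditional probability at least $1/2$. The number $m$ of kept tuples therefore stochastically dominates $\mathrm{Poi}(M/2)$. So $m\ge M/4$ except with probability $e^{-M/16}$.

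The sum of $Y_e$ over the kept tuples has mean $m$ and variance at most $mn/1000+2\kappa m^2$. If $m\ge M/4$, Chebyshev's inequality shows that it is below $m/2$ with probability at most $4n/(1000m)+8\kappa\le0.032$. The remaining terms are non-negative. □

### 3.2 The tester

*Proof of Theorem 3.1.* Set $M:=64n$, $h:=M(\alpha/\beta)^w$ and $\rho:=(1000/n)^{1/w}\le1/2$. If $h>n$, the prover can send the support itself, and the tester checks that $O(1)$ samples lie in it. So assume $h\le n$.

Let $H$ contain each tuple of $[n]^w$ an independent $\mathrm{Poi}(M/(\beta n)^w)$ number of times.

- The yes-cases are the sets $X$ of size at most $\alpha n$. Say that $H$ *suits* $X$ if it has no tuple in $X^w$. This has probability at least $e^{-h}$.
- The no-cases are the sets $S$ of size at least $\beta n$. Say that $H$ *fails* on $S$ if the product of $w$ independent copies of $S_\rho$ contains a tuple of $H$ with probability less than $0.95$.

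To bound the failure probability, apply Lemma 3.3 to the tuples of $H$ in $S^w$. Take $q$ uniform on $S$, and let $\rho Y_{i,j}$ indicate that $i$ lies in the $j$-th copy. Then $(1+v_i)^w=n/1000$ and $wq(i)v_i\le w/(\beta\sqrt n)$. So $H$ fails on $S$ with probability at most $e^{-4n}$. Fix a list given by Lemma 3.2 with $g=n$.

**Construction 3.4.** *The proof is the index of an entry $H$ of the list. The tester draws $w$ batches of rate $2\rho n/a$. It rejects if there is a tuple $e\in H$ such that $e_j$ appears in the $j$-th batch for every $j$.*

The complexities are as claimed.

- *Completeness.* If the entry suits $\mathrm{supp}(\mathcal D)$, the tester always accepts.
- *Soundness.* Let $S$ be the set of elements of mass at least $a/n$. Each of them appears in each batch independently, with probability at least $1-e^{-2\rho}\ge\rho$. No entry fails on $S$, so every proof is rejected with probability at least $0.94$. □

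## 4 Non-interactive proofs for total variation distance

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for every $\eta\in(0,1)$ and integer $K\ge5$. Given sample access to $\mathcal D_0,\mathcal D_1\in\Delta([n])$, there is an MA protocol that estimates $d_{\mathsf{TV}}(\mathcal D_0,\mathcal D_1)$ to within $\eta$, with*
$$\mathsf p=O\big(ne^{-K}\log(2/\eta)+\log(n/\eta)\big),\qquad \mathsf s=O\big(K\eta^{-6}\,n^{1-c\eta^4/K}\big).$$
*The estimate is part of the proof, so repetition with the same proof reduces the error.*

Theorem 1.1 follows, with $K=\lceil\sqrt{\log n}\rceil$ for its last statement. We first express the distance through sums of $r$-th roots of polynomials. We then show how to certify an upper bound on such a sum.

### 4.1 Distance as a sum of roots

Let $t:=\lceil32/\eta\rceil$ and $r:=t^2$. Let $f(u):=|u-1/2|$. For a sign $b\in\{\pm1\}$, define
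$$P_b(x,y):=\sum_{j=0}^r\binom rj e^{b\,t f(j/r)}x^jy^{r-j},\qquad \varphi_b:=P_b^{1/r}.$$
On the positive quadrant, $\varphi_b$ is increasing and homogeneous of degree one. Since $0\le f\le1/2$,
$$(x+y)/2\le\varphi_b(x,y)\le2(x+y). \tag{2}$$
For positive vectors $x,y\in\mathbb R^n$, let $Z_b(x,y):=\sum_i\varphi_b(x_i,y_i)$. The *input vectors* are given by $x_i:=1+n\mathcal D_0(i)$ and $y_i:=1+n\mathcal D_1(i)$.

**Claim 4.2.** *If $d=d_{\mathsf{TV}}(\mathcal D_0,\mathcal D_1)$, then the input vectors satisfy*
$$\Big|\frac{Z_b(x,y)}{4n}-1-\frac{bd}{4t}\Big|\le\frac2r .$$

*Proof.* Fix $i$, let $u:=x_i/(x_i+y_i)$, and let $J\sim\mathrm{Bin}(r,u)$. Then $P_b(x_i,y_i)=(x_i+y_i)^r\,\mathbb E\,e^{btf(J/r)}$.

Put $\xi:=t|J/r-u|$. We have $\mathbb E\xi\le1/2$, and Hoeffding's lemma gives $\mathbb Ee^\xi\le2e^{1/8}<e$. Since $f$ is 1-Lipschitz, these bounds and Jensen's inequality give
$$\big|\ln\mathbb E\,e^{btf(J/r)}-btf(u)\big|\le1.$$
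Thus $\varphi_b(x_i,y_i)=(x_i+y_i)e^{\zeta}$, where $|\zeta-bf(u)/t|\le1/r$. In particular $|\zeta|\le1/t$, so $|e^\zeta-1-\zeta|\le1/r$. It follows that
$$\Big|\varphi_b(x_i,y_i)-(x_i+y_i)-\frac{b\,|x_i-y_i|}{2t}\Big|\le\frac{2(x_i+y_i)}r .$$
Sum over $i$, using $\sum_i(x_i+y_i)=4n$ and $\sum_i|x_i-y_i|=2nd$. □

### 4.2 Certifying an upper bound

**Proposition 4.3.** *For each sign $b$ and each $z>0$, there is an MA tester with error at most $0.06$ that accepts if the input vectors satisfy $Z_b\le z$ and rejects if they satisfy $Z_b\ge(1+2/r)z$. It has*
$$\mathsf p=O\big(ne^{-K}\log r+\log(nr)\big),\qquad\mathsf s=O\big(Kr^3n^{1-1/(2r^2K)}\big),$$
*provided that $n^{1/(2r^2K)}\ge2$.*

*Proof.* We drop the subscript $b$, and set
$$w:=rK,\qquad \rho:=2r^2n^{-1/(2rw)}\le r^2,\qquad B:=(2r^2/\rho)^r=n^{1/(2w)}.$$
The hypothesis gives $w\le\log_2n$.

**Rounding.** Let $\mathcal G$ be the set of pairs $(x,y)$ whose $2n$ coordinates are multiples of $1/(4r)$, are at least $1$, and sum to at most $5n$. Then
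$$|\mathcal G|\le\binom{20rn+2n}{2n}\le e^g,\qquad\text{where } g:=2n\ln(30r).$$
Rounding all coordinates of the input vectors up, or all down, gives a member of $\mathcal G$. It changes $Z$ by a factor of at most $1+1/(4r)$.

Let $z':=(1+\frac1{4r})z$. The *yes-cases* are the members of $\mathcal G$ with $Z\le z'$, and the *no-cases* are those with $Z\ge e^{1/r}z'$. A yes-instance rounds up to a yes-case. A no-instance rounds down to a no-case, because $(1+\frac2r)(1+\frac1{4r})^{-2}\ge e^{1/r}$.

**Estimating $P$.** Let $x,y\ge1$ be numbers, and let $N\sim\mathrm{Poi}(\rho x)$ and $N'\sim\mathrm{Poi}(\rho y)$ be independent. Define
$$\hat P:=\rho^{-r}\sum_{j=0}^r\binom rje^{btf(j/r)}(N)_j(N')_{r-j}.$$
This is non-negative and non-decreasing in both counts. By (1), it has mean $P(x,y)$ and variance
$$\sum_{a+a'\ge1}\frac{(x/\rho)^a(y/\rho)^{a'}}{a!\,a'!}\big(\partial_x^a\partial_y^{a'}P\big)^2 .$$
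Each derivative of order $k$ is at most $e^{t/2}r^k(x+y)^{r-k}$, while $P\ge e^{-t/2}(x+y)^r$. Hence
$$\frac{\mathrm{Var}\,\hat P}{P^2}\le e^{2t}\sum_{k=1}^r\frac1{k!}\Big(\frac{r^2}{\rho(x+y)}\Big)^k\le\frac{2e^{2t}(r^2/\rho)^r}{x+y}\le\frac B{x+y}. \tag{3}$$

**Weighted hypergraphs.** Set $M:=64g$, $h:=Me^{-K}\le g$ and $\lambda:=h/(z')^w$. For each $e\in[n]^w$, take an independent Poisson process of intensity $\lambda$ on the interval $(0,(10n)^w]$. Let $H$ be the finite set of pairs $(e,u)$ such that $u$ is a point of the process for $e$.

Given vectors $(x,y)$, let $\hat P_{i,j}$, for $i\in[n]$ and $j\in[w]$, be independent estimates of $P(x_i,y_i)$ as above. Define
$$\Gamma_H:=\sum_{(e,u)\in H}u^{-r}\prod_{j=1}^w\hat P_{e_j,j},\qquad W_e:=\prod_{j=1}^w\varphi(x_{e_j},y_{e_j}).$$
For fixed $H$, we have $\mathbb E\,\Gamma_H=\sum_{(e,u)\in H}(W_e/u)^r$.

Call $(e,u)$ *heavy* if $u\le W_e$. For $(x,y)\in\mathcal G$, inequality (2) gives $W_e\le(10n)^w$. So the number of heavy pairs is Poisson with mean $\lambda\sum_eW_e=h(Z/z')^w$. Their tuples are independent draws from $q^w$, where $q(i):=\varphi(x_i,y_i)/Z$.

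Say that $H$ *suits* a yes-case if $\mathbb E\,\Gamma_H\le2h/(r-1)$. With probability at least $e^{-h}$, there is no heavy pair. The other pairs are independent of this event, and their expected contribution to $\mathbb E\,\Gamma_H$ is at most
$$\lambda\sum_e\int_{W_e}^\infty(W_e/u)^r\,du=\frac{\lambda Z^w}{r-1}\le\frac h{r-1}.$$
By Markov's inequality, $H$ suits each yes-case with probability at least $e^{-h}/2$.

Say that $H$ *fails* on a no-case if $\Pr[\Gamma_H\ge M/8]<0.95$. In a no-case, the mean number of heavy pairs is at least $he^{w/r}=M$. Put $Y_{i,j}:=\hat P_{i,j}/P(x_i,y_i)$. Then $\Gamma_H$ is at least the sum of $Y_e$ over the heavy pairs.

We check the hypotheses of Lemma 3.3. By (3), $1+v_i\le B$, so $(1+v_i)^w\le\sqrt n$. By (2), $q(i)\le2(x_i+y_i)/n$, so $wq(i)v_i\le2wB/n\le2\log_2n/\sqrt n$. Hence $H$ fails on each no-case with probability at most $e^{-M/16}=e^{-4g}$. Fix a list given by Lemma 3.2.

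**Construction 4.4.** *The proof is the index of an entry $H$ of the list. The tester works as follows.*

1. Draw samples. *For each $j\in[w]$, draw a batch of rate $\rho n$ from each of $\mathcal D_0$ and $\mathcal D_1$. Add an independent $\mathrm{Poi}(\rho)$ variable to every count.*
2. Estimate. *Compute each $\hat P_{i,j}$ from the two counts of $i$ in the $j$-th pair of batches.*
3. Decide. *Accept if and only if $\Gamma_H<M/8$.*

The proof has $O(h+\log g)$ bits, and the tester draws $O(w\rho n)$ samples. The counts are Poisson with means $\rho x_i$ and $\rho y_i$, where $(x,y)$ are the input vectors. Since $\Gamma_H$ is monotone in the counts, the rejection probability is monotone in $(x,y)$.

- *Completeness.* Round the input up, and choose an entry that suits the result. Then $\mathbb E\,\Gamma_H\le2h/(r-1)\le M/1000$. The tester rejects with probability less than $0.01$.
- *Soundness.* Round the input down. No entry fails on the result, so every proof is rejected with probability at least $0.94$. □

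*Proof of Theorem 4.1.* The prover sends a multiple $\tilde d\in[0,1]$ of $1/t$ that is allegedly within $1/t$ of $d$. If $n^{1/(2r^2K)}<2$, the claimed sample bound allows the verifier to learn both distributions with $O(n/\eta^2)$ samples and check $\tilde d$ directly.

Otherwise, let
$$z_b:=4n\Big(1+\frac{b\tilde d}{4t}+\frac3r\Big)\le6n.$$
For both signs $b$, the prover supplies a proof that $Z_b\le z_b$ using Proposition 4.3. The verifier outputs $\tilde d$ if both testers accept.

If $|\tilde d-d|\le1/t$, both statements are true by Claim 4.2. If $|\tilde d-d|>\eta\ge32/t$, let $b$ be the sign of $d-\tilde d$. Then Claim 4.2 gives $Z_b\ge z_b+12n/r\ge(1+2/r)z_b$, so the corresponding tester rejects with probability at least $0.94$. Since $r=O(\eta^{-2})$, the complexities are as stated. □

## 5 Non-interactive proofs for all label-invariant properties

**Theorem 5.1.** *For every constant $\varepsilon\in(0,1)$, there is an MA protocol of complexity $n/2^{\Omega((\log n)^{1/10})}$ that outputs a distribution $\mathcal D'$ satisfying*
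$$\|\mathcal D^\downarrow-\mathcal D'^\downarrow\|_1\le15\varepsilon\qquad\text{and}\qquad|\mathrm H(\mathcal D)-\mathrm H(\mathcal D')|\le8\varepsilon.$$

The distances of $\mathcal D$ and $\mathcal D'$ to a label-invariant property differ by at most $\frac12\|\mathcal D^\downarrow-\mathcal D'^\downarrow\|_1$, so this implies Theorem 1.2.

The verifier will estimate the curve $C_{\mathcal D}(\tau):=\sum_i\min(\mathcal D(i),\tau)$. It handles large $\tau$ by itself and uses the proof for small $\tau$. Let $\tau_j:=(1+\varepsilon)^{-j}$ for $0\le j\le m$, where $m$ is the least integer with $\tau_m\le\varepsilon/n$.

**Claim 5.2.** *If $\sum_j|C_{\mathcal D}(\tau_j)-C_{\mathcal D'}(\tau_j)|\le6\varepsilon$, then $\mathcal D'$ satisfies both bounds in Theorem 5.1.*

*Proof.* Let $F(\tau):=|\{i:\mathcal D(i)>\tau\}|$, and define $F'$ likewise from $\mathcal D'$. Then $C_{\mathcal D}(\tau)=\int_0^\tau F$ and $\|\mathcal D^\downarrow-\mathcal D'^\downarrow\|_1=\int_0^1|F-F'|$. The interval $[0,\tau_m]$ contributes at most $\varepsilon$ to the last integral.

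Replace $F$ by its average on each interval $[\tau_{j+1},\tau_j]$. This changes it in $L_1$ by at most
$$\sum_j\varepsilon\tau_{j+1}\big(F(\tau_{j+1})-F(\tau_j)\big)\le\varepsilon,$$
and likewise for $F'$. By the hypothesis, the two averaged functions are at $L_1$ distance at most $12\varepsilon$ on $[\tau_m,1]$. This proves the first bound.

For the second, note that $\mathrm H(\mathcal D)+1=\int_0^1C_{\mathcal D}(\tau)\,d\tau/\tau$. The function $C_{\mathcal D}$ is non-decreasing and is at most $\min(1,n\tau)$. So the integral exceeds $\ln(1+\varepsilon)\sum_{j\ge1}C_{\mathcal D}(\tau_j)$ by an amount in $[0,2\varepsilon]$. The entropies thus differ by at most $2\varepsilon+6\varepsilon^2$. □

The next lemma reduces a single value of the curve to a distance. It uses the standard random construction of a lossless expander (see [CRVW02]).

**Lemma 5.3.** *For all $\tau,\eta\in(0,1]$, there are a number $T\le5/\eta$, a domain of size $O(\log n/(\eta^2\tau))$, a distribution $\mathcal D_1$ on it, and a randomized map from $[n]$ to it, with the following property. For every $\mathcal D\in\Delta([n])$, the image $\mathcal D_0$ of $\mathcal D$ satisfies*
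$$\big|T\big(1-d_{\mathsf{TV}}(\mathcal D_0,\mathcal D_1)\big)-C_{\mathcal D}(\tau)\big|\le\eta .$$

*Proof.* Let $k:=\lceil1/\tau\rceil$, $k':=\lceil2k/\eta\rceil$ and $d:=\lceil18\ln n/\eta\rceil$. There are functions $f_1,\dots,f_d:[n]\to[k']$ such that
$$\sum_a|f_a(S)|\ge(1-\eta)d|S|\qquad\text{whenever }|S|\le k. \tag{4}$$
To see this, choose them at random and reveal their values on $S$ in order. Each value repeats an earlier value of the same function with conditional probability at most $\eta/2$. By the Chernoff bound, $S$ violates (4) with probability at most $e^{-\eta d|S|/6}\le n^{-3|S|}$. A union bound over nonempty $S$ completes the argument.

For a non-negative vector $z$, let
$$G(z):=\frac1d\sum_{a\in[d]}\sum_{v\in[k']}\min\Big(\sum_{i:f_a(i)=v}z_i,\ \tau\Big).$$
Subadditivity gives $G(\mathcal D)\le C_{\mathcal D}(\tau)$.

For the reverse direction, consider the polytope $\{z\in[0,\tau]^n:\sum_iz_i\le k\tau\}$. Its vertices are the vectors $\tau\mathbf 1_S$ with $|S|\le k$. By (4), the concave function $G(z)-(1-\eta)\sum_iz_i$ is non-negative at the vertices, and hence on the whole polytope. Taking $z_i=\min(\mathcal D(i),\tau)$ gives $G(\mathcal D)\ge G(z)\ge C_{\mathcal D}(\tau)-\eta$.

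Let $T:=k'\tau\in[1,5/\eta]$, and let $\mathcal D_1$ be uniform on $[d]\times[k']$. With probability $1/T$, map $i$ to $(a,f_a(i))$ for a uniform $a$. Otherwise map it to a new symbol. Then $\sum\min(\mathcal D_0,\mathcal D_1)=G(\mathcal D)/T$, as required. □

*Proof of Theorem 5.1.* Let $L:=\lceil(\ln n)^{1/10}\rceil$. Call $\tau_j$ *small* if $\tau_j\le e^L/n$, and *large* otherwise. There are $J=\Theta(L)$ small thresholds, each at least $\varepsilon/(2n)$. Let $\eta:=\varepsilon/J$.

*Small thresholds.* For each of these, apply Lemma 5.3 and pad the domain to size $N=\Theta(nL^2\log n)$. Run Theorem 4.1 with accuracy $\eta^2/5$ and $K=L$, and reduce its error to $1/(10J)$. This verifies $C_{\mathcal D}(\tau_j)$ to within $2\eta$, so the errors sum to at most $2\varepsilon$. The total cost is
$$\mathrm{poly}(L)\cdot N\cdot\big(e^{-L}+e^{-\Omega(\ln n/L^9)}\big)=n\,e^{-\Omega(L)}.$$

*Large thresholds.* Use $C_{\hat{\mathcal D}}(\tau_j)$, where $\hat{\mathcal D}$ is the empirical distribution of $s$ samples. Write $C_{\mathcal D}(\tau)=1-\sum_i(\mathcal D(i)-\tau)_+$ and $\delta_i:=\hat{\mathcal D}(i)-\mathcal D(i)$.

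The error in the $i$-th term is always at most $|\delta_i|$. If $\mathcal D(i)<\tau/2$, it is also at most $(\delta_i-\tau/2)_+\le\delta_i^2/(2\tau)$. Since $\mathbb E\delta_i^2\le\mathcal D(i)/s$,
$$\mathbb E\,|C_{\hat{\mathcal D}}(\tau)-C_{\mathcal D}(\tau)|\le\sqrt{\frac2{\tau s}}+\frac1{2\tau s}.$$
These bounds decrease geometrically as $\tau$ ranges over the large thresholds. So for $s=O(\varepsilon^{-4}ne^{-L})$, the errors sum to at most $\varepsilon$ with probability at least $0.9$.

*Output.* The verifier outputs any $\mathcal D'\in\Delta([n])$ whose values $C_{\mathcal D'}(\tau_j)$ are within total error $3\varepsilon$ of the estimates. It rejects if there is none, or if a subprotocol rejects. For any proof, except with probability $0.2$, either a subprotocol rejects or $\mathcal D$ itself is within total error $3\varepsilon$ of the estimates. In the latter case an output exists, and it is accurate by Claim 5.2. For the honest proof, the latter case has probability at least $0.8$. □

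## 6 A matching lower bound for one-sided error

**Theorem 6.1.** *Fix $0<\alpha<\beta<1$ and $0<\varepsilon<1/2$. There is a constant $C$ such that, for every integer $w\ge1$, every one-sided MA tester for $\mathsf{GapSupp}_{\alpha,\beta}$ or for $\mathsf{SuppSize}_{\le n/2}$ satisfies*
$$\mathsf p+2\ge\frac n{C^w\log^2n}\qquad\text{or}\qquad\mathsf s\ge\frac{n^{1-1/w}}{C\log^2n}.$$

Together with Theorem 3.1, this gives Theorem 1.3: take $w=\lceil\sqrt{\log n}\rceil$ for the first statement and $w=\Theta(K)$ for the second. We derive it from a theorem about set families. Let $R:=\lceil\log_2n\rceil+1$, so that $2^R\ge2n$.

**Theorem 6.2.** *Let $\alpha\in(0,1)$, $h\ge1$, and let $w\ge1$ be an integer. Let $\mathcal A\subseteq2^{[n]}$ be down-closed, with $\mu_\alpha(\mathcal A)\ge e^{-h}$. Then there is a set $Z$ such that*
$$|Z|\le\frac{6R^2h}\alpha\Big(\frac{4e}\alpha\Big)^w\qquad\text{and}\qquad\Pr\big[([n]\setminus Z)_\rho\in\mathcal A\big]\ge0.9,\quad\text{where }\rho:=\frac{\alpha\,(20n)^{-1/w}}{4096R^2}.$$

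*Proof of Theorem 6.1.* A distribution whose probabilities are multiples of $1/n$, and whose support has size at least $(\frac12+\varepsilon)n$, is $\varepsilon$-far from $\mathsf{SuppSize}_{\le n/2}$. So it suffices to treat $\mathsf{GapSupp}_{\alpha,\beta}$.

For a proof $\pi$, let $\mathcal A_\pi$ consist of the sets $X$ such that the tester, given $\pi$, accepts every sequence in $X^{\mathsf s}$ with probability $1$. This family is down-closed. By one-sidedness, every set of size at most $\alpha n$ lies in some $\mathcal A_\pi$. These sets have $\mu_{\alpha/2}$-measure at least $1/2$, so some $\pi$ satisfies $\mu_{\alpha/2}(\mathcal A_\pi)\ge e^{-(\mathsf p+2)}$.

Apply Theorem 6.2 to $\mathcal A_\pi$ with density $\alpha/2$, and let $S:=[n]\setminus Z$. If both inequalities in the statement fail for a large enough $C$, then $|S|\ge\beta n$ and $4\mathsf s/(\beta n)\le\rho$. Take a no-instance with support $S$ and all masses at most $2/(\beta n)$.

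In a batch of rate $2\mathsf s$, each element of $S$ appears independently with probability at most $\rho$. So the set of observed elements lies in $\mathcal A_\pi$ with probability at least $0.9$. By Cantelli's inequality, the batch has fewer than $\mathsf s$ samples with probability at most $1/3$. Hence the tester accepts $\pi$ with probability at least $0.9-1/3>1/3$, a contradiction. □

### 6.1 Deleting elements to force decay

Let $\mathcal K$ be a family of nonempty subsets of $[n]$. For $Y\subseteq[n]$, define
$$\Psi(Y):=\min\Big\{\|x\|_2^2\ :\ x\in\mathbb R^n,\ \sum_{v\in T}x_v\ge|T|\text{ for all }T\in\mathcal K\text{ with }T\subseteq Y\Big\}.$$
The all-ones vector $\mathbf 1$ is feasible, so $\Psi(Y)\le n$. If $Y$ contains a member of $\mathcal K$, then $\Psi(Y)\ge1$ by the Cauchy–Schwarz inequality.

**Lemma 6.3.** *Let $0<\sigma_1\le\sigma_0\le1/4$, and suppose that $\mathbb E_{Y\sim\mu_{\sigma_0}}\Psi(Y)\le Q$. Then there is a set $Z$ such that*
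$$|Z|\le Q\,(e/\sigma_0)^w\qquad\text{and}\qquad\mathbb E_{Y\sim\mu_{\sigma_1}}\Psi(Y\setminus Z)\le Q\,(\sigma_1/\sigma_0)^w .$$

*Proof.* Let $x(Y)$ be the unique minimizer in the definition of $\Psi(Y)$. It is non-negative and supported on $Y$. We need two further properties.

First, if $Y'\subseteq Y$ then $x(Y)$ is feasible for $Y'$. Optimality of $x(Y')$ over a convex set therefore gives
$$\Psi(Y)-\Psi(Y')\ge\|x(Y)-x(Y')\|_2^2. \tag{5}$$

Second, write $x=x(Y)$. The vector $x+\gamma(x-\mathbf 1)$ is feasible for every $\gamma\ge-1$. Differentiating its squared norm at $\gamma=0$ gives $\sum_vx_v^2=\sum_vx_v$. Since $z^2\ln z^2\ge2z^2-2z$ for $z\ge0$, we obtain
$$\sum_vx_v^2\ln x_v^2\ge0. \tag{6}$$

For $Z\subseteq[n]$ and $\sigma\in[\sigma_1,\sigma_0]$, define
$$\psi_Z(\sigma):=\mathbb E_{Y\sim\mu_\sigma}\Psi(Y\setminus Z),\qquad F_Z(\sigma):=e^{-w}|Z|+\sigma^{-w}\psi_Z(\sigma),\qquad F:=\min_ZF_Z .$$
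We show that $F$ is non-decreasing.

Fix $\sigma$ and a set $Z$ attaining the minimum at $\sigma$. Put $m_v:=\mathbb E\,x_v(Y\setminus Z)^2$, so that $\sum_vm_v=\psi_Z(\sigma)$. By (5) and the minimality of $Z$,
$$m_v\le\psi_Z(\sigma)-\psi_{Z\cup\{v\}}(\sigma)\le(\sigma/e)^w.$$
Together with (6), this gives
$$\sum_v\mathrm{Ent}\big(x_v(Y\setminus Z)^2\big)\ge\sum_vm_v\ln(1/m_v)\ge w\ln(e/\sigma)\,\psi_Z(\sigma).$$
On the other hand, Fact 2.1 and (5) bound the left-hand side by
$$\sigma\ln(e/\sigma)\sum_u\mathbb E\Big[\Psi\big((Y\cup\{u\})\setminus Z\big)-\Psi\big((Y\setminus\{u\})\setminus Z\big)\Big]=\sigma\ln(e/\sigma)\,\psi_Z'(\sigma).$$
Hence $\sigma\psi'_Z(\sigma)\ge w\,\psi_Z(\sigma)$, that is, $F_Z'(\sigma)\ge0$.

The function $F$ is the minimum of finitely many rational functions. So it is continuous, and at all but finitely many points it agrees locally with a minimizing $F_Z$. Therefore
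$$F(\sigma_1)\le F(\sigma_0)\le F_\emptyset(\sigma_0)\le Q\sigma_0^{-w}.$$
A minimizer at $\sigma_1$ satisfies both required bounds. □

### 6.2 Proof of Theorem 6.2

The plan is to apply Lemma 6.3 to a family $\mathcal K$ of witnesses for non-membership in $\mathcal A$. A random set $Y$ can be coupled with some $X\in\mathcal A$ so that $Y\setminus X$ is small. If every witness has a $1/R$ fraction of its elements outside $X$, then $R\cdot\mathbf 1_{Y\setminus X}$ is feasible, and $\Psi(Y)$ is small. The first two steps construct such witnesses.

**Step 1: fragments.** Draw $X$ from $\mu_\alpha$ conditioned on $\mathcal A$. Given $X$, let $W_1,\dots,W_R$ be independent copies of $X_\xi$, where $\xi:=1/(2R)$.

Let $\mathcal H_0:=2^{[n]}\setminus\mathcal A$ and $\ell_i:=2^{R-i}$. For $i=1,\dots,R$, take the inclusion-minimal members of $\{E\setminus W_i:E\in\mathcal H_{i-1}\}$. Put those of size greater than $\ell_i/2$ in $\mathcal T_i$, and the others in $\mathcal H_i$.

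By induction, members of $\mathcal H_{i-1}$ have size at most $\ell_i$, and none of the constructed sets is contained in $X$. In particular they are nonempty, so $\mathcal H_R=\emptyset$. Consequently, *every set outside $\mathcal A$ contains a member of $\mathcal T:=\bigcup_i\mathcal T_i$*. Note that $\mathcal T$ is determined by $W_1,\dots,W_R$.

Call $T\in\mathcal T$ *near* if $|T\setminus X|<|T|/R$. Since $T\not\subseteq X$, a near set has more than $R$ elements.

**Claim 6.4.** *The expected number of near members of $\mathcal T_i$ is at most $(8R)^{\ell_i}$.*

*Proof.* Condition on $X,W_1,\dots,W_{i-1}$, and write $\ell=\ell_i$. Consider the pairs $(W,T)$ such that $W\subseteq X$ and $T$ is a near member of $\mathcal T_i$ when $W_i=W$. To each pair associate
$$U:=W\cup(T\cap X)\subseteq X\qquad\text{and}\qquad O:=T\setminus X.$$
There are at most $(n+1)^{\ell/R}\le2^\ell$ possibilities for $O$.

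The set $U\cup O=W\cup T$ contains a member of $\mathcal H_{i-1}$. Let $E$ be the first such member in a fixed order. Then $E\setminus W\subseteq T$, and the minimality of $T$ forces $E\setminus W=T$. So $T$ is a subset of $E$, and $E$ is determined by $(U,O)$. As $W=U\setminus T$, at most $4^\ell$ pairs are associated with any given $U$.

Finally, $\Pr[W_i=W]\le\xi^{-\ell}\Pr[W_i=U]$. Summing over $U$ gives the bound $(4/\xi)^\ell$. □

**Step 2: thinning.** Let $\theta:=(16R)^{-2}$. Form $\mathcal K\subseteq\mathcal T$ by keeping every set of size at most $R$, and keeping each larger set $T$ independently with probability $\theta^{|T|}$. By Claim 6.4,
$$\Pr[\mathcal K\text{ has a near member}]\le\sum_{i:\ell_i>R}(8R)^{\ell_i}\theta^{\ell_i/2}=\sum_{i:\ell_i>R}2^{-\ell_i}\le1/n. \tag{7}$$

By a union bound, the following holds except with probability $n2^n\exp(-2^R)\le1/4$:

> $(*)$ For every $k>R$, every subset of $[n]$ that contains at least $(2/\theta)^k$ members of $\mathcal T$ of size $k$ contains a member of $\mathcal K$.

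**Step 3: coupling.** Let $\omega$ denote $W_1,\dots,W_R$ together with the thinning coins, so that $\omega$ determines $\mathcal T$ and $\mathcal K$. Let $W:=\bigcup_iW_i$, and let
$$a_v:=\Pr\big[v\in X\mid\omega,\ X\cap[v-1]\big].$$

Compare our experiment with the one in which $X\sim\mu_\alpha$ is not conditioned on $\mathcal A$. The relative entropy of the former with respect to the latter is $\ln(1/\mu_\alpha(\mathcal A))\le h$. In the latter, given $\omega$, the elements outside $W$ belong to $X$ independently with a common probability $\alpha'\ge\alpha(1-\xi)^R\ge\alpha/2$. The chain rule and Pinsker's inequality therefore give
$$\mathbb E\sum_{v\notin W}2(a_v-\alpha')^2\le h.$$
Set $\sigma_0:=\alpha/4$. Since $a_v=1$ for $v\in W$, the expected number of $v$ with $a_v<\sigma_0$ is at most $h/(2\sigma_0^2)$.

Given $\omega$, generate $X$ element by element from independent uniform variables $U_v\in[0,1]$, putting $v$ in $X$ if $U_v\le a_v$. Let $Y:=\{v:U_v\le\sigma_0\}$. Then $Y\sim\mu_{\sigma_0}$ is independent of $\omega$, and
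$$\mathbb E|Y\setminus X|\le\sigma_0\cdot\frac h{2\sigma_0^2}=\frac{2h}\alpha .$$

If $\mathcal K$ has no near member, then $R\cdot\mathbf 1_{Y\setminus X}$ is feasible for $\Psi(Y)$. Using (7) and $\Psi\le n$, we get $\mathbb E\,\Psi(Y)\le2R^2h/\alpha+1$. By Markov's inequality, we can fix $\omega$ so that $(*)$ holds and
$$\mathbb E_{Y\sim\mu_{\sigma_0}}\Psi(Y)\le Q:=6R^2h/\alpha .$$

**Step 4: deletion.** If $Q>n$, the theorem holds with $Z=[n]$. Otherwise, apply Lemma 6.3 with $\sigma_1:=\sigma_0(20n)^{-1/w}$. The resulting set $Z$ has the required size. Moreover, for $S:=[n]\setminus Z$, the set $S_{\sigma_1}$ contains a member of $\mathcal K$ with probability at most $Q/(20n)\le1/20$.

Suppose that it contains none. Then it contains no member of $\mathcal T$ of size at most $R$. By $(*)$, it contains fewer than $(2/\theta)^k$ members of each size $k>R$. Since $\rho=\theta\sigma_1/4$, we can obtain $S_\rho$ from $S_{\sigma_1}$ by keeping each element with probability $\theta/4$. Some member of $\mathcal T$ survives with probability at most $\sum_{k>R}2^{-k}\le1/n$.

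A set that contains no member of $\mathcal T$ lies in $\mathcal A$. Hence $\Pr[S_\rho\in\mathcal A]\ge1-1/20-1/n\ge0.9$. □

## References

[Ajt83] M. Ajtai. "$\Sigma^1_1$-formulae on finite structures". In: *Annals of Pure and Applied Logic* 24 (1983).

[AKO11] A. Andoni, R. Krauthgamer, and K. Onak. "Streaming algorithms via precision sampling". In: *FOCS 2011*.

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. "Improved bounds for the sunflower lemma". In: *Annals of Mathematics* 194 (2021).

[BMS15] J. Balogh, R. Morris, and W. Samotij. "Independent sets in hypergraphs". In: *Journal of the AMS* 28 (2015).

[CG18] A. Chiesa and T. Gur. "Proofs of proximity for distribution testing". In: *ITCS 2018*. Full version: ECCC TR17-155.

[CRVW02] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson. "Randomness conductors and constant-degree lossless expanders". In: *STOC 2002*.

[DS96] P. Diaconis and L. Saloff-Coste. "Logarithmic Sobolev inequalities for finite Markov chains". In: *Annals of Applied Probability* 6 (1996).

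[Fri98] E. Friedgut. "Boolean functions with low average sensitivity depend on few coordinates". In: *Combinatorica* 18 (1998).

[Her24] T. Herman. "Public coin interactive proofs for label-invariant distribution properties". In: *RANDOM 2024*.

[HR22] T. Herman and G. Rothblum. "Verifying the unseen: interactive proofs for label-invariant distribution properties". In: *STOC 2022*.

[HR24] T. Herman and G. Rothblum. "Interactive proofs for general distribution properties". In: *FOCS 2024*.

[Ind06] P. Indyk. "Stable distributions, pseudorandom generators, embeddings, and data stream computation". In: *Journal of the ACM* 53 (2006).

[JMSW24] F. G. Jeronimo, N. Magrafta, J. Slote, and P. Wu. *Coherence in property testing: quantum-classical collapses and separations*. arXiv:2411.15148. 2024.

[PP24] J. Park and H. T. Pham. "A proof of the Kahn–Kalai conjecture". In: *Journal of the AMS* 37 (2024).

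[ST15] D. Saxton and A. Thomason. "Hypergraph containers". In: *Inventiones Mathematicae* 201 (2015).

[Tal95] M. Talagrand. "Concentration of measure and isoperimetric inequalities in product spaces". In: *Publications Mathématiques de l'IHÉS* 81 (1995).

[Vio09] E. Viola. "On approximate majority and probabilistic time". In: *Computational Complexity* 18 (2009).

[VV11a] G. Valiant and P. Valiant. "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs". In: *STOC 2011*.

[VV11b] G. Valiant and P. Valiant. "The power of linear estimators". In: *FOCS 2011*.
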